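# Minimax-optimal simulation-based gradient estimation for control trajectories with observed states and common random numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how many runs of a black-box simulator are needed to estimate to accuracy $\epsilon$ the gradient of an expected cost with respect to an open-loop control trajectory, such as a price path. The simulator is an $N$-stage discretization, over a fixed horizon, of a $d$-dimensional stochastic differential equation (SDE). Its coefficients are smooth and Lipschitz but may vary arbitrarily with time, and a scalar control enters the drift only. States are observed exactly and random seeds can be replayed. The minimax number of runs is of order $\min\{N,d,\epsilon^{-2}\}\,\epsilon^{-2}$, so $O(\epsilon^{-4})$ runs suffice however large $N$ and $d$ are. With additive noise it is of order $\epsilon^{-2}$, as it would be with exact pathwise gradients, and three runs per seed achieve this. Two runs per seed cannot do so uniformly in $N$ and $d$, and independent seeds require $\Omega(N\epsilon^{-2})$ runs. The same bounds hold for minimizing the expected cost when it is convex.

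*Keywords:* simulation optimization; parameterized stochastic differential equation; smoothed functional gradient estimates; common random numbers; minimax complexity; optimal pricing

## 1. Introduction

The price charged for a new product today affects its sales for the rest of its life, since buyers both spread the word and leave the pool of potential customers. A producer must therefore choose a whole price trajectory, which may involve hundreds of decisions. A realistic demand model may also track many market segments and may be available only as a simulator. The number of simulations needed for such a problem is thus a basic question.

Chakravarty et al. (2014) optimized a 400-stage price path in a stochastic Bass model. Building on Bhatnagar et al. (2009), they used a smoothed functional gradient estimator that takes two simulations for any number of stages. They emphasized that the method needs no model parameters when the state is observed, and that it copes with high dimension. Their convergence theorem is asymptotic, however, and does not bound the total number of simulations. For generic convex problems, that number grows linearly with the dimension of the parameter (Duchi et al., 2015).

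In this paper, we show that observed states and common random numbers together remove this growth, and we find the exact order of what remains. The table gives the worst-case number of runs needed to estimate the gradient to root mean square accuracy $\epsilon$ in $L^2[0,1]$. The same entries apply to finding an $\epsilon$-optimal trajectory when the objective is convex. Here $N$ is the number of stages, $d$ is the state dimension, and $m=\min\{N,d,\epsilon^{-2}\}$.

| Noise | Runs allowed per seed | Total runs |
|---|---|---|
| state-dependent | any number | $\Theta(m\epsilon^{-2})$ |
| additive | three or more | $\Theta(\epsilon^{-2})$ |
| additive | two | $\Omega(m\epsilon^{-2})$ |
| additive, even with $d=1$ | one | $\Omega(N\epsilon^{-2})$ |

These results concern a fixed horizon, a scalar open-loop control in the drift, exact observation of the full state, and smooth Lipschitz coefficients (Assumptions 1–3). The constants in the upper bounds depend only on one Lipschitz and moment bound $L$. We assume no regularity in time, so one cannot simply pass to a coarser grid. We also assume no controllability or nondegeneracy of the noise. For nonconvex objectives, including the Bass objective, we obtain stationarity and not global optimality.

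The method exploits the fact that one perturbed run reveals, approximately, the direction in which each control pushes the state. The gradient at a stage is the inner product of that direction with a costate, which is unknown but varies slowly. We use this structure either to design the next perturbation or to filter an ordinary smoothed functional estimate. The Jacobian of the dynamics with respect to the state is never estimated.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 presents the estimators and the algorithm, which are analyzed in Section 5. Section 6 proves the lower bounds, Section 7 returns to pricing, and Section 8 concludes.

## 2. Earlier work

### 2.1. Methods that observe costs

Simultaneous perturbation and smoothed functional methods estimate a gradient from cost differences along random directions (Spall, 1992; Bhatnagar, 2007; Nesterov and Spokoiny, 2017). With two cost evaluations per seed, Duchi et al. (2015) showed that the minimax error for Lipschitz convex problems on an $N$-dimensional ball is of order $\sqrt{N/n}$ after $n$ seeds, up to a logarithm in the nonsmooth case. Adjoint and generator methods scale well with the number of parameters (Giles and Glasserman, 2006; Wang et al., 2024), but need derivatives of the model.

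### 2.2. Methods that observe states

Munos (2006) showed that likelihood ratio gradients can have exploding variance as the time step shrinks, and used local regression to avoid this for deterministic dynamics. Fitting local linear models to perturbed runs is also the basis of ensemble tangent linear models (Bishop et al., 2017) and of the open-loop method of Eberhard et al. (2025). Pfrommer et al. (2023) proved polynomial sample bounds for controllable deterministic systems with measurement noise. In these approaches, the number of runs grows with the number of state variables in the regression. Boullé et al. (2024) avoid the adjoint in operator learning by assuming regularity in a known basis.

We know of no earlier bound for black-box SDE simulators that is free of both $N$ and $d$ under arbitrary time dependence, and of no minimax characterization for this form of access.

### 2.3. Ideas used here

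Our first estimator is related to node perturbation (Werfel et al., 2005; Ren et al., 2023), which perturbs internal states directly and uses known local derivatives. Neither is available here. The second uses the least mean squares recursion of Widrow and Hoff (1960) and its energy inequality (Hassibi et al., 1996). The third is a variant of the regression methods above, analyzed without controllability. The lower bounds use Assouad's method for adaptive measurements, as in Arias-Castro et al. (2013) and Duchi et al. (2015).

## 3. Problem formulation

We scale the horizon to $[0,1]$ and divide it into $N\ge2$ stages of length $h=1/N$. A control trajectory is a vector $u=(u_0,\dots,u_{N-1})$, and the feasible set is $U=[-1,1]^N$. The state $X_j\in\mathbb R^d$ evolves as

$$X_{j+1}=X_j+h\,b_j(X_j,u_j)+\sqrt h\,\sigma_j(X_j)Z_j. \tag{1}$$

The noise $Z_j$ may have any finite dimension. It is called *additive* if $\sigma_j$ does not depend on the state. The cost is $f(u)=\phi(X_N)$ and the objective is $J(u)=Ef(u)$. Running costs can be accumulated in an extra state coordinate. The initial state and the functions $b_j,\sigma_j,\phi$ may be random. A *seed* is one realization of these objects and of the $Z_j$.

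In a *run*, the algorithm chooses $u\in\mathbb R^N$ and either a fresh independent seed or one that it has used before. It receives $X_0,\dots,X_N$ and $f(u)$. It cannot inspect the seed, set the state, or change $u$ during the run. Its choices may be randomized and may depend on all earlier runs.

We write $|\cdot|$ for the Euclidean or operator norm and $|\cdot|_F$ for the Frobenius norm. The vector $\mathbf 1_j$ is the $j$th unit vector. Trajectories carry the inner product and norm of $L^2[0,1]$:

$$\langle u,v\rangle=h\sum_j u_jv_j,\qquad \|v\|^2=\langle v,v\rangle.$$

Gradients are taken in this inner product, so $(\nabla J)_j=h^{-1}\partial J/\partial u_j$. We consider two tasks.

- **(G)** Given $u\in U$, return $\hat G$ with $E\|\hat G-\nabla J(u)\|^2\le\epsilon^2$.
- **(O)** Given that $J$ is convex on $U$, return $\hat u\in U$ with $EJ(\hat u)-\min_UJ\le\epsilon$.

An algorithm must succeed, within a deterministic budget of runs, on every simulator in the class under consideration. It knows the constants $L$ and $\Lambda$ of Assumptions 1–3 below.

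## 4. Gradient estimators and the algorithm

### 4.1. Gradient estimation

Each estimator uses a single seed and begins with a run at $u$. A further run at $u+\beta v$ gives the difference quotients

$$\tilde D_j(v)=\frac{X_j^{u+\beta v}-X_j^u}{\beta},\qquad \tilde y(v)=\frac{f(u+\beta v)-f(u)}{\beta}.$$

From $K$ independent uniform sign vectors $\eta^k\in\{\pm1\}^N$, we estimate $\partial_ub_j$ by

$$\hat B_j=\Pi\Big(\frac1{Kh}\sum_{k=1}^K\eta_j^k\big(\tilde D_{j+1}(\eta^k)-\tilde D_j(\eta^k)\big)\Big), \tag{2}$$

where $\Pi$ is the projection on the ball of radius $L$. Below, $\delta\in(0,1]$ is a bias tolerance.

**Estimator A (additive noise, three runs).** Take $\beta=\delta h^2/\Lambda$ and compute (2) with $K=1$. Form the $N\times N$ matrix

$$Q_{ij}=\big(1+h\min(i,j)\big)\hat B_i^\top\hat B_j+1\{i=j\}.$$

Draw $w\sim\mathcal N(0,Q)$, make the third run in the direction $\xi=Q^{-1}w/h$, and return $\hat g=\tilde y(\xi)\,w$.

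**Estimator B (general noise, $2K+1$ runs, $K\le N$).** Take $\beta=h^2/\Lambda$ and $\kappa=K/L^2$, and compute (2). With $K$ further independent sign vectors $\zeta^k$, form the usual estimate

$$z=\frac1{Kh}\sum_k\tilde y(\zeta^k)\,\zeta^k.$$

Filter it backwards in time, starting from $\mu_N=0$:

$$\hat g_j=\hat B_j^\top\mu_{j+1},\qquad \mu_j=\mu_{j+1}+\kappa h\,\hat B_j(z_j-\hat g_j). \tag{3}$$

**Estimator C (general noise, $d+2$ runs).** Let $R=\Lambda Nd^2\delta^{-4}$ and $\beta=\delta R^{-8}$. Make runs in $K=d+1$ independent directions $\eta^k\sim\mathcal N(0,I_N)$. For $\mu_0,\dots,\mu_N\in\mathbb R^d$ and $\gamma\in\mathbb R^N$, define residuals $r_j\in\mathbb R^K$ by

$$r_j^k=\mu_{j+1}^\top\tilde D_{j+1}(\eta^k)-\mu_j^\top\tilde D_j(\eta^k)-h\gamma_j\eta_j^k\quad(j<N),$$

$$r_N^k=\tilde y(\eta^k)-\mu_N^\top\tilde D_N(\eta^k).$$

Minimize $\Psi=\sum_j|r_j|^2+\beta^2\sum_j|\mu_j|^2$. Return the projection $\hat g$ of the minimizing $\gamma$ on the ball $\{\|\gamma\|\le1/\delta\}$.

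**Estimator D (general noise, $N+1$ runs).** Take $\beta=\delta/\Lambda$ and return the coordinate differences $\hat g_j=\tilde y(\mathbf 1_j)/h$.

All perturbation sizes are inverse polynomial in $N,d,\Lambda,1/\delta$, and all four estimators need only polynomially many arithmetic operations.

### 4.2. The algorithm procedure

For task (G), we average $n$ independent copies of an estimator. For task (O), we use projected stochastic approximation, with $\Gamma$ denoting coordinatewise projection on $U$.

**Algorithm 1.**

1. Set $u(0)=0$.
2. For $t=0,\dots,n-1$, draw a fresh seed, compute $\hat g(t)$ at $u(t)$, and set $u(t+1)=\Gamma\big(u(t)-n^{-1/2}\hat g(t)\big)$.
3. Return $\hat u=n^{-1}\sum_{t<n}u(t)$.

## 5. Convergence analysis

Fix constants $L,\Lambda\ge6$. We make the following assumptions.

**Assumption 1.** *There is a filtration $(\mathcal F_j)$ such that $X_0$ is $\mathcal F_0$-measurable, $b_j$ and $\sigma_j$ are $\mathcal F_j$-measurable, and $Z_j$ is $\mathcal F_{j+1}$-measurable. Moreover, $E|f(0)|<\infty$, $E[Z_j\mid\mathcal F_j]=0$, and $E[(a^\top Z_j)^8\mid\mathcal F_j]\le L^8|a|^8$ for every vector $a$.*

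**Assumption 2.** *Each $b_j$ is $L$-Lipschitz in $x$ and in $u$. Each $\sigma_j$ is $L$-Lipschitz in the Frobenius norm. The function $\phi$ has a possibly random Lipschitz constant $\ell$ with $E\ell^8\le L^8$.*

**Assumption 3.** *The functions $b_j,\sigma_j,\phi$ have $\Lambda$-Lipschitz derivatives.*

The Euler scheme has the form (1). So does the scalar Milstein scheme, with noise vector $(Z,Z^2-1)$ and diffusion coefficient $(\sigma,\frac12\sqrt h\,\sigma'\sigma)$. Nothing relates the coefficients at different stages. The constant $\Lambda$ affects only the choice of $\beta$.

Throughout this section, $C$ denotes a constant that depends only on $L$, and $[V]_q=(E|V|^q)^{1/q}$. Let $\mathcal G_j$ be $\mathcal F_j$ enlarged by any random variables that are independent of the seed.

**Lemma 1.** *Let $2\le q\le8$, and let $\Sigma_j$ be $\mathcal G_j$-measurable matrices. Then*

$$\Big[\sqrt h\sum_{j<i}\Sigma_jZ_j\Big]_q^2\le Ch\sum_{j<i}\big[|\Sigma_j|_F\big]_q^2. \tag{4}$$

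*If, in addition, $V_i=\rho_i+\sum_{j<i}(h\alpha_j+\sqrt h\,\Sigma_jZ_j)$ with $|\alpha_j|,|\Sigma_j|_F\le L|V_j|$, then $\max_i[V_i]_q\le C\max_i[\rho_i]_q$.*

*Proof.* Assumption 1 and the conditional Minkowski inequality, applied over the rows of $\Sigma_j$, give $[\Sigma_jZ_j]_q\le L[|\Sigma_j|_F]_q$. For martingale differences $\Delta_j$ in a Hilbert space and $q\ge2$, we have $[\sum\Delta_j]_q\le(q-1)[(\sum|\Delta_j|^2)^{1/2}]_q$ (Burkholder, 1988). Minkowski's inequality then gives (4). Hence $[V_i]_q^2\le3[\rho_i]_q^2+Ch\sum_{j<i}[V_j]_q^2$, and Gronwall's lemma applies. □

Along the run at $u$, let $A_j=\partial X_{j+1}/\partial X_j$ and $B_j=\partial_ub_j(X_j,u_j)$. Define the tangent process, the costate and the pathwise gradient by

$$D_0(v)=0,\qquad D_{j+1}(v)=A_jD_j(v)+hB_jv_j,$$

$$\lambda_N=\nabla\phi(X_N),\qquad\lambda_j=A_j^\top\lambda_{j+1},\qquad g_j=B_j^\top\lambda_{j+1}.$$

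Summing the increments of $\lambda_j^\top D_j(v)$ shows that, for every $v$,

$$\lambda_N^\top D_N(v)=\langle g,v\rangle. \tag{5}$$

**Lemma 2.** *(i) We have $[g_j]_4\le C$ and $[\lambda_j]_4\le C\sqrt d$.*

*(ii) For deterministic $v$,*

$$[\tilde D_j(v)-D_j(v)]_4+[\tilde y(v)-\langle g,v\rangle]_2\le C\Lambda\beta\|v\|^2.$$

*In particular, $\nabla J(u)=Eg$.*

*(iii) With additive noise, the following bounds hold pathwise, for all $v$:*

$$|\lambda_j|\le C\ell,\qquad|\lambda_{j+1}-\lambda_j|\le Ch\ell,$$

$$|\tilde D_j(v)-D_j(v)|\le C\Lambda\beta\|v\|^2,\qquad|\tilde y(v)-\langle g,v\rangle|\le C(1+\ell)\Lambda\beta\|v\|^2.$$

*Proof.* For bounded $\mathcal F_j$-measurable $x$, Lemma 1 gives

$$[A_{i-1}\cdots A_jx]_8\le C[x]_8\qquad(i\ge j). \tag{6}$$

Since $|\lambda_N|\le\ell$, Hölder's inequality bounds the fourth moment of $g_j$ and of each coordinate of $\lambda_j$. This proves (i).

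The process $\tilde D(v)$ has the form in Lemma 1, with

$$\rho_i=\frac h\beta\sum_{j<i}\big(b_j(X_j,u_j+\beta v_j)-b_j(X_j,u_j)\big).$$

As $|\rho_i|\le L\|v\|$, we get $[\tilde D_j]_8\le C\|v\|$.

The difference $\tilde D-D$ also has that form, with $\rho_i$ collecting the Taylor remainders. These are at most $\Lambda\beta(|\tilde D_j|^2+v_j^2)$ for the drift and $\Lambda\beta|\tilde D_j|^2$ for the diffusion. By (4), $[\rho_i]_4\le C\Lambda\beta\|v\|^2$, and Lemma 1 bounds $\tilde D-D$. Next, (5) gives

$$|\tilde y(v)-\langle g,v\rangle|\le\ell|\tilde D_N-D_N|+\Lambda\beta|\tilde D_N|^2,$$

and (ii) follows.

With additive noise, the noise terms cancel and $|A_j-I|\le Lh$. The same Gronwall arguments then hold pathwise, which gives (iii). □

**Lemma 3.** *If $\beta\le h^2/\Lambda$ and $K\le N$, then (2) satisfies $E|\hat B_j-B_j|^2\le C/K$. With additive noise and $K=1$, it satisfies $E[|\hat B_j-B_j|^2\mid\text{seed}]\le Ch$.*

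*Proof.* For a sign vector $\eta$ and $D_j=D_j(\eta)$,

$$\eta_j(D_{j+1}-D_j)/h=B_j+\eta_j(A_j-I)D_j/h.$$

Given the seed, the last term has mean zero, because $D_j$ does not depend on $\eta_j$. It is also conditionally independent across the $K$ sign vectors. Since

$$D_j=h\sum_{i<j}\eta_iA_{j-1}\cdots A_{i+1}B_i,$$

orthogonality of the signs and (6) give $E|D_j|^2\le Ch$. Therefore $E|(A_j-I)D_j|^2\le Ch\,E|D_j|^2\le Ch^2$, and the average of the $K$ error terms has mean square at most $C/K$.

With additive noise, $E[|D_j|^2\mid\text{seed}]\le Ch$ and $|A_j-I|\le Lh$. A single error term then has conditional mean square at most $Ch$.

By Lemma 2, replacing $D$ by $\tilde D$ adds an error of at most $C\Lambda\beta/h\le Ch$, in $L^2$ in general and pathwise in the additive case. The projection $\Pi$ cannot increase the error, because $|B_j|\le L$. □

We can now analyze the estimators.

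**Lemma 4.** *With additive noise, Estimator A satisfies $\|E\hat g-\nabla J(u)\|\le C\delta$ and $E\|\hat g\|^2\le C$.*

*Proof.* Consider the linear map $F:(\mathbb R^d)^N\times\mathbb R^N\to\mathbb R^N$ given by

$$F(\omega,\omega')_j=\hat B_j^\top\Big(\omega_0+\sqrt h\sum_{i=1}^j\omega_i\Big)+\omega_j'.$$

Then $Q=FF^\top\succeq I$ and $h\operatorname{tr}Q\le1+2L^2$. Moreover, $g=F(\omega,\omega')$ for

$$\omega_0=\lambda_1,\qquad\omega_i=\frac{\lambda_{i+1}-\lambda_i}{\sqrt h},\qquad\omega_j'=(B_j-\hat B_j)^\top\lambda_{j+1}.$$

Since $F^\top Q^{-1}F$ is an orthogonal projection, Lemma 2(iii) gives

$$g^\top Q^{-1}g\le|\omega|^2+|\omega'|^2\le C\ell^2\Big(1+\sum_j|B_j-\hat B_j|^2\Big).$$

By Lemma 3, the sum has conditional mean at most $CNh=C$ given the seed. Hence $E[g^\top Q^{-1}g]\le C$.

Put $\hat g^0=\langle g,\xi\rangle w=ww^\top Q^{-1}g$. Given the seed and $\eta^1$, its mean is $g$. The Gaussian fourth moment formula gives

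$$E_w\|\hat g^0\|^2=h\operatorname{tr}Q\cdot g^\top Q^{-1}g+2\|g\|^2.$$

Thus $E\hat g^0=\nabla J(u)$ and $E\|\hat g^0\|^2\le C$.

Finally, Lemma 2(iii) gives $\|\hat g-\hat g^0\|\le C(1+\ell)\Lambda\beta\|w\|\|\xi\|^2$. Here $E_w\|w\|^2\le C$ and $E_w\|\xi\|^2=h^{-1}\operatorname{tr}Q^{-1}\le N^2$. All moments of the norm of a Gaussian vector are comparable, with constants free of the dimension. It follows that $E\|\hat g-\hat g^0\|^2\le C(\Lambda\beta N^2)^2=C\delta^2$. □

For state-dependent noise, the costate need not have a dimension-free bound, so this argument is not available. We instead test the bias against a fixed direction. This turns the backward filter into a forward, adapted one.

**Lemma 5.** *Estimator B satisfies $\|E\hat g-\nabla J(u)\|\le C/\sqrt K$ and $E\|\hat g\|^2\le C$.*

*Proof.* Let $P_j=I-\kappa h\hat B_j\hat B_j^\top$. Unrolling (3) gives $\hat g=Hz$, where

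$$H_{ji}=\kappa h\,\hat B_j^\top P_{j+1}\cdots P_{i-1}\hat B_i\quad(i>j),$$

and $H_{ji}=0$ otherwise. Consequently, $t=H^\top v$ is computed by the forward recursion

$$s_0=0,\qquad t_j=\kappa\hat B_j^\top s_j,\qquad e_j=v_j-t_j,\qquad s_{j+1}=s_j+h\hat B_je_j.$$

Because $\kappa h|\hat B_j|^2\le Kh\le1$,

$$\kappa\big(|s_{j+1}|^2-|s_j|^2\big)\le h(2e_jt_j+e_j^2)=h(v_j^2-t_j^2).$$

Summing over $j$ gives

$$\kappa|s_i|^2+h\sum_{j<i}t_j^2\le\|v\|^2\qquad(0\le i\le N). \tag{7}$$

In particular, $|H|\le1$. Also $|t_i|\le\kappa L|s_i|\le\sqrt{Kh}\,|v|$ for every $v$. Each row of $H^\top$ thus has squared norm at most $Kh$, so $|H|_F^2\le K$.

*Second moment.* Let $z^0=K^{-1}\sum_k\zeta^k(\zeta^k)^\top g$. Lemma 2(ii) gives $E\|z-z^0\|^2\le Ch^2$. Given the seed and the $\eta^k$, the vector $z^0$ has mean $g$ and covariance matrix

$$K^{-1}\big(|g|^2I+gg^\top-2\operatorname{diag}(g_j^2)\big)\preceq2K^{-1}|g|^2I.$$

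Therefore

$$E_\zeta\|Hz^0\|^2\le\|Hg\|^2+2K^{-1}\|g\|^2|H|_F^2\le3\|g\|^2.$$

This proves $E\|\hat g\|^2\le C$. It also shows that $\|E\hat g-E[Hg]\|\le Ch$.

*Bias.* Fix a deterministic $v$ with $\|v\|=1$, and let $e=(I-H^\top)v$ as above. By (5),

$$|\langle v,E[g-Hg]\rangle|=|E\langle e,g\rangle|\le L\,[D_N(e)]_2. \tag{8}$$

Include the $\eta^k$ in $\mathcal G_0$. Then $\hat B_j$ and $e_j$ are $\mathcal G_{j+1}$-measurable, so $D_j(e)$ is $\mathcal G_j$-measurable. Lemma 1 therefore applies to $D(e)$, with

$$\rho_i=h\sum_{j<i}B_je_j=s_i+h\sum_{j<i}(B_j-\hat B_j)e_j.$$

By (7), $|s_i|\le\kappa^{-1/2}$ and $\|e\|\le2$. The Cauchy–Schwarz inequality and Lemma 3 now give

$$[\rho_i]_2\le\kappa^{-1/2}+2\Big(h\sum_jE|B_j-\hat B_j|^2\Big)^{1/2}\le C/\sqrt K.$$

Hence $[D_N(e)]_2\le C/\sqrt K$. Taking the supremum over $v$ in (8), and noting that $h\le1/\sqrt K$, completes the proof. □

**Lemma 6.** *Estimators C and D satisfy $E\|\hat g-g\|^2\le C\delta^2$.*

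*Proof.* For Estimator D, apply Lemma 2(ii) with $\|\mathbf 1_j\|^2=h$.

For Estimator C, define linear functionals of $v$ by

$$\pi_j(v)=\mu_{j+1}^\top D_{j+1}(v)-\mu_j^\top D_j(v)-h\gamma_jv_j\quad(j<N),$$

$$\pi_N(v)=(\lambda_N-\mu_N)^\top D_N(v).$$

They all vanish when $(\mu,\gamma)=(\lambda,g)$. For any $(\mu,\gamma)$, they satisfy

$$\sum_{j=0}^N\pi_j(v)=\langle g-\gamma,v\rangle. \tag{9}$$

We identify each functional with its coefficient vector in $\mathbb R^N$. Then $\pi_j$ lies in the space $W_j$ spanned by the $d$ coordinates of $D_j(\cdot)$ and, if $j<N$, by $v\mapsto v_j$. This space has dimension at most $K$ and depends only on the seed.

In an orthonormal basis of $W_j$, evaluation at $\eta^1,\dots,\eta^K$ is a standard Gaussian matrix with $K$ rows and at most $K$ columns. Its least singular value is at least $K^{-1/2}$ times the least distance from a column to the span of the others. Each such distance stochastically dominates $|\mathcal N(0,1)|$. The least singular value is therefore below $1/R$ with probability at most $K^{3/2}/R$.

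Let $\mathcal E$ be the event that, for all $j$ and $k$:

- these singular values are at least $1/R$;
- $|\lambda_j|\le R$;
- $|\tilde D_j(\eta^k)-D_j(\eta^k)|$ and $|\tilde y(\eta^k)-\langle g,\eta^k\rangle|$ are at most $R\beta$.

Lemma 2 and Markov's inequality give $P(\mathcal E^c)\le C\Lambda Nd^{3/2}/R\le C\delta^4$.

On $\mathcal E$, each residual $r_j^k$ at $(\lambda,g)$ is at most $3R^2\beta$ in absolute value. Since $(N+1)K\le R$, we get $\min\Psi\le CR^5\beta^2$. At the minimizer, therefore, $|r_j|\le CR^3\beta$ and $|\mu_j|\le CR^3$. Replacing the difference quotients by derivatives gives $|(\pi_j(\eta^k))_k|\le CR^5\beta$, and hence $|\pi_j|\le CR^6\beta$. By (9),

$$\|g-\gamma\|\le CN^{3/2}R^6\beta\le CR^8\beta=C\delta.$$

Let $g'$ be the projection of $g$ on the ball of radius $1/\delta$. Then $\|\hat g-g'\|$ is at most $C\delta$ on $\mathcal E$ and at most $2/\delta$ elsewhere. Also $\|g'-g\|\le\delta\|g\|^2$, and $E\|g\|^4\le C$ by Lemma 2(i). The claim follows. □

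These lemmas yield our main upper bound.

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\epsilon\le1$, and let $m=\min\{N,d,\epsilon^{-2}\}$. Tasks (G) and (O) can each be solved with at most $Cm\epsilon^{-2}$ runs. If the noise is additive, they can be solved with at most $C\epsilon^{-2}$ runs, using each seed three times. The constant $C$ depends only on $L$.*

*Proof.* By Lemmas 4–6, we can obtain bias at most $\epsilon/4$ and second moment at most $C$ from one seed. With additive noise this takes three runs. In general it takes $d+2$ runs, or $N+1$ runs, or $2K+1$ runs with $K=\lceil C\epsilon^{-2}\rceil$. The last option requires $K\le N$; when this fails, the second option is cheaper. Thus $Cm$ runs per seed suffice.

The average of $n$ copies has mean square error at most $\epsilon^2/16+C/n$. For Algorithm 1, let $u^*$ minimize $J$ on $U$. Since $\Gamma$ is nonexpansive,

$$2n^{-1/2}\langle\hat g(t),u(t)-u^*\rangle\le\|u(t)-u^*\|^2-\|u(t+1)-u^*\|^2+\|\hat g(t)\|^2/n.$$

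Take expectations and sum over $t$. Convexity and the fact that $U$ has diameter 2 give

$$EJ(\hat u)-J(u^*)\le C/\sqrt n+\epsilon/2.$$

In both cases, $n=\lceil C\epsilon^{-2}\rceil$ suffices for a large enough $C$. □

**Remark 1.** Suppose that $J$ is not convex but $\nabla J$ is $L'$-Lipschitz on $U$. Take steps $u^+=\Gamma(u-\hat G/L')$, with $\hat G$ solving task (G). The projection inequality and the smoothness of $J$ give

$$J(u^+)\le J(u)+\|\hat G-\nabla J(u)\|^2/L'-L'\|u^+-u\|^2/4.$$

After $\lceil L'\epsilon^{-2}\rceil$ steps, a uniformly chosen iterate thus satisfies $E\|L'(u-\Gamma(u-\nabla J(u)/L'))\|^2\le C\epsilon^2$. For given $L$ and $L'$, the number of runs needed for stationarity is again bounded independently of $N$ and $d$.

## 6. Lower bounds

Let $0<\epsilon\le1/50$ and $a=25\epsilon$. We use families of simulators indexed by $\theta\in\{\pm a\}^K$, for which

$$J_\theta(u)=h\sum_{k=1}^K\theta_k\sum_{j\in I_k}u_j\qquad(u\in U). \tag{10}$$

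Here $I_1,\dots,I_K$ are disjoint sets of stages of equal size that together contain at least $N/6$ stages. The objective (10) is linear, so it is admissible for both tasks.

Let $\mathbb P_\theta$ be the law of the record of all choices and observations of an algorithm that makes $n$ runs. Let $\theta^k$ be $\theta$ with its $k$th sign reversed, and put

$$\mathcal I(\theta)=\sum_k\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^k}).$$

**Lemma 7.** *Suppose that $\mathcal I(\theta)\le C_0a^2n$ for all $\theta$. If the algorithm solves (O), or solves (G) at $u=0$, for every $\theta$, then $n>K/(2C_0a^2)$.*

*Proof.* Suppose not. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^k}$ is at most $1/2$ on average over $\theta$ and $k$. Any guess of the sign of $\theta_k$ is therefore wrong with average probability at least $1/4$.

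Guess the sign of $\sum_{j\in I_k}\hat G_j$, or of $-\sum_{j\in I_k}\hat u_j$. A wrong guess contributes at least $a^2h|I_k|$ to the squared gradient error, or at least $ah|I_k|$ to the optimality gap. The average risks are thus at least $a^2/24>\epsilon^2$ and $a/24>\epsilon$, a contradiction. □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $d\ge1$, $0<\epsilon\le1/50$ and $m=\min\{N,d,\epsilon^{-2}\}$. Under Assumptions 1–3, the worst-case number of runs for either task is at least:*

- *(a) $c\,\epsilon^{-2}$, even with additive noise;*
- *(b) $c\,m\epsilon^{-2}$ with general noise;*
- *(c) $c\,m\epsilon^{-2}$ with additive noise, if each seed is used at most twice;*
- *(d) $c\,N\epsilon^{-2}$ with additive noise, if each seed is used once.*

*Proof.* In all the constructions, $X_0=0$, unused state coordinates stay at zero, and the $Z_j$ are independent standard Gaussian vectors. Let $\psi$ be a differentiable function with $\psi(t)=t$ on $[-1,1]$, $|\psi|\le2$, $|\psi'|\le1$, and $\psi'$ 1-Lipschitz. Each construction satisfies Assumptions 1–3 with $L=\Lambda=6$.

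**(a)** Take $K=1$ and $X_{j+1}=X_j+hu_j$. Let $\phi(x)=(\theta+\chi)x$, where $\chi\sim\mathcal N(0,1)$ is part of the seed. A seed reveals at most $\theta+\chi$, so $\mathcal I(\theta)\le2a^2n$. Lemma 7 applies.

**(b)** By (a), we may assume that $d\ge2$. Put $N_1=\lfloor N/2\rfloor$ and $\tau=(N-N_1)h\ge1/2$, and take

$$K=\min\{N_1,\ d-1,\ \lfloor a^{-2}\rfloor\}.$$

Then $K$ is at least a constant multiple of $m$, and $|\theta|\le1$. Choose the sets $I_k$ among the first $N_1$ stages, each of size $\lfloor N_1/K\rfloor$.

The state is $(Y,S)\in\mathbb R^K\times\mathbb R$, and the cost is $S_N$. For $j\in I_k$, set $Y_{j+1}=Y_j+hu_j\mathbf 1_k$; at other stages $Y$ does not move. The coordinate $S$ moves only for $j\ge N_1$, according to

$$S_{j+1}=S_j+h\,\theta^\top Y_j/\tau+\sqrt h\,Y_j^\top Z_j.$$

This gives (10).

The vector $Y_N$ is determined by $u$. A run reveals only its inner products with the vectors $G_j=Z_j+\sqrt h\,\theta/\tau$, for $j\ge N_1$. Project $Y_N$ orthogonally to the vectors used earlier with the same seed. If the result is zero, the run reveals nothing new. Otherwise, normalize it to a unit vector $q$.

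The new observations are the $q^\top G_j$. Given the past, they are independent $\mathcal N(\sqrt h\,q^\top\theta/\tau,1)$ variables. Their contribution to the $k$th divergence is $2a^2q_k^2/\tau$, and the sum over $k$ is at most $4a^2$. The chain rule gives $\mathcal I(\theta)\le4a^2n$, and Lemma 7 applies.

**(c)** By (a), we may assume that $d\ge6$. Take $K=\min\{N_1,d-5,\lfloor a^{-2}\rfloor\}$ and choose the $I_k$ as in (b). The seed contains a $5\times K$ matrix $\Xi$ with independent entries uniform on $[-1,1]$. It also contains an independent $\chi\sim\mathcal N(0,I_6)$.

The state is $(Y,S)\in\mathbb R^K\times\mathbb R^5$. For $j\in I_k$, set $Y_{j+1}=Y_j+h\psi(u_j)\mathbf 1_k$; at other stages $Y$ does not move. At every stage, let

$$S_{j+1}=S_j+\Xi(Y_{j+1}-Y_j)+\sqrt h\,Z_j.$$

The cost is $\phi(Y,S)=\theta^\top Y+\chi^\top(S,1)$. The noise is additive and (10) holds. By adding dummy runs, we may assume that $n$ seeds are each used exactly twice.

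The conditional law of the states, given the past, does not involve $\theta$. Only the costs therefore contribute to $\mathcal I(\theta)$. Fix a seed, and let $(Y^i,S^i)$, $i=1,2$, be its two terminal states. Put $x^i=(S^i,1)$ and $V=Y^2-Y^1$, so that $S^2-S^1=\Xi V$.

Reversing $\theta_k$ shifts cost $i$ by $\Delta^i=2\theta_kY_k^i$, up to a common sign. Let $\varrho=(x^1)^\top x^2/|x^1|^2$. Gaussian conditioning shows that the two conditional divergences sum to

$$\frac{(\Delta^1)^2}{2|x^1|^2}+\frac{(\Delta^2-\varrho\Delta^1)^2}{2|x^2-\varrho x^1|^2}=\frac12\min\big\{|p|^2:\ p^\top x^i=\Delta^i,\ i=1,2\big\}.$$

If $V=0$, the second term is absent. If $V\ne0$, then $\Xi V\neq0$ almost surely, by the bound proved below. A feasible vector is

$$p=\big(p',\ \Delta^1-p'^\top S^1\big),\qquad p'=2\theta_kV_k\,\Xi V/|\Xi V|^2,$$

with $p'=0$ when $V=0$. Summing over $k$ and using $|Y^1|\le2$, the contribution of this seed is at most

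$$16a^2+2a^2\,E\Big[\big(1+2|S^1|^2\big)\frac{|V|^2}{|\Xi V|^2}\,1\{V\ne0\}\Big]. \tag{11}$$

To bound this expectation, consider the joint law of $\Xi$ and the record up to the choice of the seed's second run. Compare it with the law $\mathbb P^0$ under which the seed's first run is generated with $\Xi$ replaced by zero. The two laws differ by a Gaussian shift whose squared length is at most $\sum_jh\cdot4\cdot5=20$. The likelihood ratio thus has second moment at most $e^{20}$ under $\mathbb P^0$.

Under $\mathbb P^0$, we have $S^1\sim\mathcal N(0,I_5)$, and $\Xi$ is independent of $(S^1,V)$. Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). For a unit vector $v$, the five independent coordinates of $\Xi v$ therefore have densities bounded by one. Hence

$$E|\Xi v|^{-4}\le1+\int_{x\in\mathbb R^5,\ |x|\le1}|x|^{-4}\,dx<\infty.$$

By the Cauchy–Schwarz inequality, the expectation in (11) is bounded by an absolute constant. So $\mathcal I(\theta)\le C_0a^2n$ for an absolute constant $C_0$, and Lemma 7 applies.

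**(d)** Take $K=N$, with one stage in each $I_k$. Let $\phi(x)=x$ and

$$X_{j+1}=X_j+h\theta_j\psi(u_j)+\sqrt h\,Z_j.$$

A run on a fresh seed contributes at most $\sum_j2a^2h\,\psi(u_j)^2\le8a^2$ to $\mathcal I(\theta)$. Lemma 7 applies. □

Theorems 1 and 2 together give every entry of the table in Section 1. The bound in (a) holds even if exact pathwise gradients are supplied, since they reveal only $\theta+\chi$.

## 7. Application to optimal pricing

Consider $d-1$ market segments with adoption fractions $x^i$. Give them independent noise terms $\sigma_i(x^i)\,dW^i$ and the Bass-type drifts

$$(1-x^i)\Big(p_i+\sum_kq_{ik}x^k\Big)\nu_{ij}(u_j).$$

The matrix $(q_{ik})$ describes word of mouth, and $\nu_{ij}$ is the price response of segment $i$ at stage $j$. We truncate the coefficients smoothly outside a bounded range of states and prices. As the state, we take $x/\sqrt{d-1}$ together with the accumulated cost. This cost grows at the rate (unit cost − price) × (average drift).

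Suppose that the $p_i$ and the row and column sums of $(|q_{ik}|)$ are uniformly bounded. Suppose the same for the $\nu_{ij}$, the $\sigma_i$, and their first two derivatives. Then Assumptions 1–3 hold with $L$ independent of $N$ and $d$. Theorem 1 for task (G), and Remark 1, thus apply to diffusion over networks of any size. One segment gives a truncated form of the model of Chakravarty et al. (2014).

**Remark 2.** That paper integrates the cost against realized sales $dX$. The resulting Itô integral has the same mean as the cost above, but Theorem 1 needs the simulator to report the drift-based version.

Suppose instead that only realized sales are reported and the unit cost is known. If the noise is additive and a price that makes the drift vanish is known, one extra run at that price reveals the noise. All drifts for that seed can then be recovered.

Some device of this kind is necessary. With unit additive noise and a price-independent drift $\theta_j$, the revenue gradient is $\theta$ and all runs on a seed have the same states. The proof of Theorem 2(d) then forces $\Omega(N\epsilon^{-2})$ runs.

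## 8. Conclusions and future work

For smooth Lipschitz SDE simulators with a scalar drift control, observed states and replayable seeds, we found the minimax number of runs for gradient estimation and for convex trajectory optimization. It stays bounded as the number of stages and the state dimension grow. With additive noise, three runs per seed match the order of exact pathwise gradients, and three is the least number that does so uniformly in $N$ and $d$.

The lower bounds are worst-case statements over the class, not statements about the Bass model itself. The constants in the upper bounds come from Gronwall's lemma and grow exponentially in a power of $L$. We report no experiments and make no claim about the problem size at which the new estimators become preferable in practice.

Natural next questions concern partially observed states, noisy state measurements, and long horizons under a stability condition. It would also be of interest to know whether two runs per seed suffice when the control may react to the state during a run.
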